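\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}

\title{Local Procrustes without Geodesics or Principal Angles:\\
A Short Proof of the Convergence Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldberg and Ritov proved that their Procrustes measure, evaluated at
the true coordinates of an isometrically embedded sample, is of fourth
order in the neighborhood radius. We give a short, self-contained proof
of this theorem and of its normalized, conformal, and local-PCA
versions. The proof uses Taylor's formula, compactness, and, for the
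local-PCA version, one singular-value decomposition. It needs neither a
dense sample nor a connected domain. It also improves the local-PCA
rate from third to fourth order, and an example shows that this order
is the best possible.

\medskip\noindent\textbf{Keywords} Manifold learning $\cdot$
Procrustes analysis $\cdot$ Local PCA $\cdot$ Convergence rates
\end{abstract}

\section{Introduction}

High-dimensional observations are often governed by a few parameters.
Manifold-learning algorithms, such as LLE~\citep{LLE},
Isomap~\citep{ISOMAP}, and LTSA~\citep{LTSA}, try to recover these
parameters from a sample. Since the parameters are not observed, an
output has to be assessed against the input alone.

\citet{GR} proposed to do so by fitting each output neighborhood
rigidly to the matching input neighborhood and averaging the squared
residuals. The resulting measure, $R$, is supported by their main
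theorem: at the true parameters, $R=\OO(r_{\max}^4)$, where $r_{\max}$
is the largest neighborhood radius. They also obtained
$\OO(r_{\max}^2)$ for a normalized and a conformal version, and
$\OO(r_{\max}^3)$ for a version $R_{PCA}$ in which each neighborhood is
first reduced by principal component analysis (PCA).

Their proofs, the only ones known to us, have two substantial
ingredients beyond Taylor's formula. The first is a comparison of
chords with geodesics, taken from \citet[Lemma~3]{BSLT}. It brings in
the radius of curvature, the branch separation, and a density condition
on the sample. The second, which fills most of their appendix, is a
comparison of the PCA subspace with the tangent space through principal
angles and vectors. Related estimates appear in \citet{LTSA}, who use
perturbation bounds for singular subspaces, and in \citet{AJP}, whose
Procrustes bound involves the pseudo-inverse of a full-rank
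configuration.

In this note we remove both ingredients. We keep the idea of Goldberg
and Ritov of using the Jacobian as a trial rotation, but we bound the
Taylor remainder directly by the squared chord, so geodesics never
enter. We then observe that $R_{PCA}\le 4R$ for all data and all
embeddings. Thus the local-PCA theorem follows from the main theorem,
with a better exponent. The tools are classical and are credited where
they appear. Our contribution is to show that they suffice.

Section~\ref{sec:problem} fixes the setting, and
Section~\ref{sec:convergence} states the results.
Section~\ref{sec:examples} gives examples showing that the fourth-order
bounds are sharp, and Section~\ref{sec:discussion} compares the two
approaches. The Appendix contains the complete proofs, none of which
relies on a cited result.

\section{Problem setting and definitions}\label{sec:problem}

We use the setting and notation of \citet{GR}. Let $\D\subset\R^d$ be
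compact and let $\phi:\D\to\R^q$ be one-to-one and \emph{smooth}. Of
smoothness we need only that $\phi$ is the restriction of a $C^2$
mapping on an open set containing $\D$. Denote its Jacobian by $J(z)$.
The mapping is \emph{conformal} if $J(z)'J(z)=c(z)^2I$ with $c(z)>0$
for all $z\in\D$, and it is an \emph{isometry} if $c\equiv1$. A prime
denotes the transpose.

Point sets are written as matrices, with one point in each row. The
sample $X$ has rows $x_i=\phi(z_i)$, $i=1,\dots,n$, and $Z$ has rows
$z_i\in\D$. Each $x_i$ has a \emph{neighborhood} $X_i$, made up of
sample points $x_{i_1},\dots,x_{i_{k(i)}}$. For any $n\times d$ matrix
$Y$, the corresponding rows form $Y_i$. Put
\[
K=\max_i k(i),\qquad r_{\max}=\max_{i,j}\norm{x_{i_j}-x_i}.
\]

The \emph{Procrustes statistic} of two $k$-point sets is
\[
G(X,Y)=\min_{A'A=I,\;b}\ \sum_{j=1}^k\norm{x_j-Ay_j-b}^2
=\min_{A'A=I}\norm{H(X-YA')}_F^2\,,
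\]
where $H=I-\frac1k11'$ subtracts the mean and $\norm{\cdot}_F$ is the
Frobenius norm. The statistic $G_C$ is obtained by writing $cA$ for $A$
and taking the infimum over $c>0$ as well. The \emph{PCA matrix} $P_i$
is a $q\times d$ matrix of orthonormal eigenvectors of $X_i'HX_i$ for
its $d$ largest eigenvalues, with ties broken arbitrarily. The four
measures are
\begin{align*}
R(X,Y)&=\frac1n\sum_{i=1}^nG(X_i,Y_i),&
R_N(X,Y)&=\frac1n\sum_{i=1}^n\frac{G(X_i,Y_i)}{\norm{HX_i}_F^2},\\
R_{PCA}(X,Y)&=\frac1n\sum_{i=1}^nG(X_iP_i,Y_i),&
R_C(X,Y)&=\frac1n\sum_{i=1}^n\frac{G_C(X_i,Y_i)}{\norm{HX_i}_F^2}.
\end{align*}
The two on the right are defined when their denominators are nonzero.

Goldberg and Ritov assume in addition that $\D$ is connected and that
the sample is \emph{dense}. Density means $r_{\max}<s_0$, where points
of $\phi(\D)$ less than $s_0$ apart have geodesic distance at most
$\pi$ times the minimum radius of curvature. We use neither assumption.

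\section{Convergence of the Procrustes measures}\label{sec:convergence}

Taylor's formula controls errors by distances in $\D$, whereas
neighborhoods are defined by distances in $\R^q$. The following lemma
connects the two, and it is our only geometric input.

\begin{lemma}\label{lem:chord}
Let $\D$ be compact and let $\phi$ be smooth and one-to-one, with
$J(z)$ of rank $d$ for all $z\in\D$. There is a constant
$C=C(\phi,\D)$ such that
\[
\norm{\phi(w)-\phi(z)-J(z)(w-z)}\le C\norm{\phi(w)-\phi(z)}^2
\qquad\text{for all }z,w\in\D.
\]
\end{lemma}

The proof, in Appendix~\ref{sec:proof1}, is the usual division into
near and far pairs by which one shows that an embedding of a compact
set is bi-Lipschitz. The form of the inequality is that of the reach
criterion of \citet[Theorem~4.18]{Federer}, which bounds the normal
component of the left-hand side.

From now on $C$ is the constant of Lemma~\ref{lem:chord}. The results
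below hold for every sample and every choice of neighborhoods. They are
numbered as their counterparts in the arXiv version of \citet{GR}, the
first being the main theorem.

\begin{theorem}\label{thm:R}
If $\phi$ is an isometry, then
\[
R(X,Z)\le C^2K\,r_{\max}^4\,.
\]
\end{theorem}

This is proved in Appendix~\ref{sec:proof1}. It is the statement
$R=\OO(r_{\max}^4)$ with the dependence on the neighborhood size
written out. The original proof absorbs a sum of $k(i)$ terms into the
$\OO$-symbol, and Section~\ref{sec:examples} shows that the factor $K$
cannot be dropped. After normalization it disappears.

\begin{corollary}\label{cor:RN}
If $\phi$ is an isometry, then $R_N(X,Z)\le 8C^2r_{\max}^2$.
\end{corollary}

We turn to local PCA. The PCA subspace of a thin neighborhood may be
far from the tangent space, and this makes a comparison of the two
subspaces laborious. We avoid that comparison. PCA fits a neighborhood
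at least as well as any $d$-dimensional configuration does, so the
projection moves the data by no more than the error already present.

\begin{theorem}\label{thm:PCA}
For every $n\times q$ matrix $X$ and every $n\times d$ matrix $Y$,
where $d\le q$,
\[
R_{PCA}(X,Y)\le4R(X,Y)\,.
\]
In particular, if $\phi$ is an isometry, then
$R_{PCA}(X,Z)\le4C^2K\,r_{\max}^4$.
\end{theorem}

Since $r_{\max}$ is at most the diameter of $\phi(\D)$, this contains
the earlier bound $\OO(r_{\max}^3)$. The proof, in
Appendix~\ref{sec:proof2}, joins two known observations. One is the
factor-two bound for a best low-rank approximation
(\citealp{EY}; see \citealp[Eq.~2]{LHZ}). The other is that extra
ambient dimensions do not improve a Procrustes fit. This comes from the
solution of the Procrustes problem \citep{Schonemann,Sibson}; see
\citet{HLW} for the Procrustes distance, and its triangle inequality,
between configurations of unequal dimensions.

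Lemma~\ref{lem:chord} asks only for a Jacobian of full rank, so
conformal mappings need no separate geometric argument.

\begin{theorem}\label{thm:RC}
If $\phi$ is conformal, then
\[
R_C(X,Z)\le8C^2r_{\max}^2\,.
\]
\end{theorem}

Appendix~\ref{sec:proof3} proves this together with
Corollary~\ref{cor:RN}.

\section{Examples}\label{sec:examples}

Two examples show that the short proofs lose nothing in the order of
Theorems~\ref{thm:R} and~\ref{thm:PCA}. They play no part in those
proofs. Both lie on the piece of cylinder
\[
\phi(u,v)=(\sin u,\;v,\;1-\cos u),\qquad \D=[-1,1]^2.
\]
This mapping is an isometry. The minimum radius of curvature is $1$ and
the geodesic diameter is $2\sqrt2<\pi$, so every sample is dense. For a
positive integer $m$, put $t=1/(4m)$ and $h=1-\cos t$, so that
$t^2/3\le h\le t^2/2$. Consider the cluster of five parameter points
\[
(0,0),\quad(t,0),\quad(-t,0),\quad(0,h/2),\quad(0,-h/2).
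\]

\paragraph{The exponent.}
Take the $m$ translates of the cluster by $(0,4tl)$, $l=0,\dots,m-1$,
and let each neighborhood be the five nearest sample points, including
the point itself. Distances are at most $2t$ within a cluster and at
least $3t$ between clusters. Hence the neighborhoods are the clusters,
and $r_{\max}\le2t$. The columns of $HX_i$ are
\[
\sin t\,(0,1,-1,0,0)',\qquad \tfrac h2(0,0,0,1,-1)',\qquad
\tfrac h5(-2,3,3,-2,-2)'.
\]
They are orthogonal, with squared norms $2h(2-h)$, $h^2/2$, and
$6h^2/5$. The second is the smallest, so PCA discards it. The unit
vector $a=(0,0,0,1,-1)'/\sqrt2$ therefore satisfies $a'HX_iP_i=0$,
whereas $\norm{a'HZ_iA'}=h/\sqrt2$ for every orthogonal $A$. Thus
$G(X_iP_i,Z_i)\ge h^2/2$, and
\[
4R(X,Z)\ \ge\ R_{PCA}(X,Z)\ \ge\ \frac{h^2}{2}\ \ge\ \frac{t^4}{18}
\ \ge\ \frac{r_{\max}^4}{288}\,.
\]
Here $K=5$, while $n\to\infty$ and $r_{\max}\to0$ as $m\to\infty$.

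\paragraph{The neighborhood size.}
Now take a single cluster, repeat each point $m$ times, and let every
neighborhood be the whole sample. Then $K=5m$ and $r_{\max}\le 2t$.
Repetition multiplies $G$ by $m$, so
$R(X,Z)\ge mt^4/72\ge K r_{\max}^4/5760$. By continuity, the points can
be made distinct at the cost of halving this constant.

\section{Discussion}\label{sec:discussion}

The proof of the main theorem now consists of Lemma~\ref{lem:chord} and
one substitution. The substitution is due to Goldberg and Ritov. The
lemma replaces their passage through geodesic distance, the two
geometric invariants on which it depends, and the result of
\citet{BSLT} that carries it out. For $R_{PCA}$, the two lemmas on
principal vectors and the estimates of cross terms are replaced by a
matrix inequality in which the manifold does not appear. The slower
rate previously stated for $R_{PCA}$ came from the method of proof.

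Two remarks concern the scope of the results. First, $C$ is obtained by
compactness, and it is large when distant parts of the manifold nearly
touch. This does not affect small neighborhoods. In the notation of
Appendix~\ref{sec:proof1}, once $2r_{\max}$ is smaller than every chord
of a pair with $\norm{w-z}\ge\delta$, only near pairs occur. All the
bounds then hold with the explicit constant $C=4M/\sigma^2$, which is
$4M$ for an isometry.

Second, like the original theorems, these results say that the true
parameters receive a small score. They do not say that every embedding
with a small score is close to the true parameters. That would require
assumptions on how the neighborhoods overlap.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:chord} and Theorem~\ref{thm:R}}
\label{sec:proof1}

\begin{proof}[Proof of Lemma~\ref{lem:chord}]
For $z,w\in\D$ write
\[
s=\norm{w-z},\qquad \ell=\norm{\phi(w)-\phi(z)},\qquad
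e=\norm{\phi(w)-\phi(z)-J(z)(w-z)}.
\]
Let $\sigma>0$ be the minimum over $\D$ of the smallest singular value
of $J$. The second derivatives of $\phi$ are bounded on a closed
$\delta$-neighborhood of $\D$ for some $\delta>0$, so Taylor's formula
gives a constant $M$ with $e\le Ms^2$ whenever $s\le\delta$. Decrease
$\delta$ so that $M\delta\le\sigma/2$.

If $s\le\delta$, then $\ell\ge\sigma s-e\ge\sigma s/2$, and so
$e\le(4M/\sigma^2)\,\ell^2$. The pairs with $s\ge\delta$ form a compact
set on which $\ell>0$, because $\phi$ is one-to-one. On that set
$e/\ell^2$ is continuous and hence bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:R}]
For any point $x=\phi(z)$, take $A=J(z)$ and $b=x-J(z)z$ in the
definition of $G$. By Lemma~\ref{lem:chord},
\begin{equation}\label{eq:basic}
G(X_i,Z_i)\le\sum_{j=1}^{k(i)}\norm{x_{i_j}-x-J(z)(z_{i_j}-z)}^2
\le C^2\sum_{j=1}^{k(i)}\norm{x_{i_j}-x}^4.
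\end{equation}
For $x=x_i$ the right-hand side is at most $C^2Kr_{\max}^4$. Average
over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:PCA}}\label{sec:proof2}

\begin{proof}
Fix a neighborhood and omit its index. It suffices to show that
$G(XP,Y)\le4G(X,Y)$, and we may assume that $X$ and $Y$ are centered.
Choose $A$ with $A'A=I$ and $G(X,Y)=\norm{X-YA'}_F^2=:\varepsilon^2$.
Put $W=XP$. Then
\[
\norm{X-WP'}_F\le\norm{X-XAA'}_F\le\norm{X-YA'}_F=\varepsilon .
\]
The first inequality is the least-squares property of
PCA.\footnote{If $X'X$ has orthonormal eigenvectors $p_l$ with
eigenvalues $\mu_1\ge\dots\ge\mu_q$, then
$\norm{X-XAA'}_F^2=\norm{X}_F^2-\sum_l\mu_l\norm{A'p_l}^2$. The weights
$\norm{A'p_l}^2$ lie in $[0,1]$ and sum to $d$. The last sum is
therefore at most $\mu_1+\dots+\mu_d$, with equality for $A=P$.}
The second holds row by row, since $AA'x$ is the point of the range of
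$A$ nearest to $x$. By the triangle inequality,
$\norm{WP'-YA'}_F\le2\varepsilon$.

It remains to move this fit from $\R^q$ to $\R^d$. Take a
singular-value decomposition $W'Y=\sum_{l=1}^d\lambda_lu_lv_l'$ and let
$O=\sum_{l=1}^d u_lv_l'$, an orthogonal $d\times d$ matrix. Since
$Pu_l$ and $Av_l$ are unit vectors,
\[
\tr\bigl((WP')'\,YA'\bigr)=\sum_l\lambda_l(Av_l)'(Pu_l)
\le\sum_l\lambda_l=\tr(W'\,YO').
\]
Also $\norm{WP'}_F=\norm{W}_F$ and $\norm{YA'}_F=\norm{YO'}_F$.
Expanding the squares gives
\[
G(W,Y)\le\norm{W-YO'}_F^2\le\norm{WP'-YA'}_F^2\le4\varepsilon^2 .
\]
The second assertion now follows from Theorem~\ref{thm:R}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:RN} and Theorem~\ref{thm:RC}}
\label{sec:proof3}

\begin{proof}
If $\phi$ is conformal, then $J(z)=c(z)A$ with $A'A=I$, so
Eq.~\ref{eq:basic} holds with $G_C$ in place of $G$. In either case,
let $x$ be a point of $X_i$ nearest to the mean $\bar x_i$ of $X_i$.
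Then $\norm{x_{i_j}-x}\le2r_{\max}$ for all $j$, and
\[
\sum_{j=1}^{k(i)}\norm{x_{i_j}-x}^2
=\norm{HX_i}_F^2+k(i)\norm{x-\bar x_i}^2\le2\norm{HX_i}_F^2 .
\]
The right-hand side of Eq.~\ref{eq:basic} is thus at most
$8C^2r_{\max}^2\norm{HX_i}_F^2$. Divide by $\norm{HX_i}_F^2$ and
average over $i$.
\end{proof}

\end{document}
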